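# Soft Atlases Attain the Atlas-free Approximation Exponent for Connectivity Profiles up to Smoothness 16/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain atlas reduces a nonnegative connectivity function to nonnegative summaries of $V$ regions. Atlas-free expansions of rank $V$ allow signed factors and approximate $s$-smooth connectivity with error of order $V^{-s/2}$, whereas the classical nonnegative constructions stop improving at $s=2$. We show that nonnegativity does not force this barrier. On any closed surface and for any $\eta>0$, we construct one soft atlas with $V$ parcels, common to all subjects, whose uniform error on nonnegative $C^s$ connectivity is $O(V^{-s/2+\eta})$. This holds for $s\le 16/3$ when each parcel carries a nonnegative connectivity profile, and for $s\le 8/3$ when each subject is reduced to a nonnegative adjacency matrix. The connectivity may vanish anywhere, and the exponent $s/2$ is optimal even for signed, subject-specific expansions. The proof shares parcels between distant places, using a point-line configuration of Pohoata to reach $16/3$. It also gives linear programs of size $\varepsilon^{-3/8-o(1)}$ that approximate the $3\times3$ positive semidefinite cone to accuracy $\varepsilon$. The results are asymptotic, and the parcels are not spatially localized.

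## 1 Introduction

The *structural connectivity* of a brain records how strongly white matter fibers join each pair of cortical locations. In the continuous model of Moyer et al. (2017), it is a symmetric intensity function $U\ge0$ on $\Omega\times\Omega$, where $\Omega$ is the cortical surface. Most analyses first summarize $U$ over the regions of an atlas. Soft versions of this reduction, in which regions overlap, include mixed membership block models (Airoldi et al., 2008) and nonnegative factorizations of tractography data (Thompson et al., 2020).

Consagra et al. (2023) argue that atlases lose fine-scale information. They expand $U$ instead in a learned system of signed separable functions, which outperforms atlas-based methods on most of their tasks. They close by noting that this linear model does not respect the constraints on an intensity, and that it needs a preliminary smoothing of the fiber endpoints. This leaves a basic question open: does accuracy require giving up the atlas, with its nonnegative memberships and connection strengths?

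Classical approximation theory suggests that it does. For connectivity with $s$ derivatives, signed expansions of rank $V$ have error $V^{-s/2}$. Piecewise constant approximation gives $V^{-\min(s,1)/2}$, and linear splines give $V^{-\min(s,2)/2}$. Korovkin (1960) showed that positive linear polynomial operators also stop at second order. Higher rates for mixtures are known under smoothness of the *logarithm* of the density (Kruijer et al., 2010). That assumption excludes zeros, and most pairs of cortical locations are not directly connected.

We make the following contributions.

1. We construct a soft atlas, independent of the data, that attains the exponent $s/2$ up to an arbitrarily small loss, with no assumption on the zeros of $U$. The range is $s\le16/3$ for nonnegative profiles and $s\le8/3$ for nonnegative adjacency matrices (Theorem 1). To our knowledge, the optimal exponent on these classes was previously available only for $s\le2$.
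2. For $s\le8/3$, we show that a nonnegative adjacency matrix fitted directly to independent endpoint pairs nearly attains the minimax exponent of density estimation (Theorem 2).
3. We approximate the $3\times3$ positive semidefinite cone by linear programs of size $\varepsilon^{-3/8-o(1)}$ (Theorem 3).

The proof draws on three earlier ideas. Shitov (2014) and Kwan et al. (2022) bound the nonnegative rank of slack matrices by letting distant blocks share factors and absorbing the unwanted cross terms in the slack. We iterate this device across scales. Our treatment of a nondegenerate minimum follows Fefferman and Phong (1978). The arrangement of the shared blocks comes from the solution of the minimal distance problem by Pohoata (2026), which builds on Hunter et al. (2026).

## 2 Atlas Representations of Continuous Connectivity

In this section, we define the smoothness classes and the two atlas-based representations.

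Let $\Omega$ be a smooth compact Riemannian surface without boundary, such as the two-sphere model $\mathbb S^2\sqcup\mathbb S^2$ of the cortex. For $s>0$, the $C^s$ norm is taken in a fixed finite system of charts. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Let $\mathcal U_s$ be the set of symmetric functions $U\ge0$ on $\Omega\times\Omega$ with $\|U\|_{C^s}\le1$.

**Definition 1.** A *soft atlas* with $V$ parcels is a family of functions $\pi_1,\dots,\pi_V:\Omega\to[0,1]$ with $\sum_a\pi_a=1$. A *profile representation* and a *network representation* on this atlas are, respectively, functions

$$\sum_{a=1}^V\pi_a(\omega_1)g_a(\omega_2),\qquad g_a\ge0, \tag{1}$$

$$\sum_{a,b=1}^V\boldsymbol A_{ab}\,\pi_a(\omega_1)\pi_b(\omega_2),\qquad \boldsymbol A_{ab}=\boldsymbol A_{ba}\ge0. \tag{2}$$

All functions are Borel. The atlas is shared by the population, while the profiles $g_a$ and the adjacency matrix $\boldsymbol A$ belong to the subject. In (1), the connectivity of each location is a weighted average of the parcel profiles. When the $\pi_a$ are indicators, (2) is the usual region-based network. Both representations have rank at most $V$, and (2) is a special case of (1).

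## 3 Approximation Power of Soft Atlases

This section states the results and outlines the construction. All proofs are in the Supplementary Material.

### 3.1 Optimal Approximation Exponents

**Theorem 1.** *For every $\eta>0$ and $V\ge1$ there is a soft atlas with $V$ smooth parcels that has both of the following properties.*

*(a) For $0<s\le16/3$, every $U\in\mathcal U_s$ has a profile representation $\widetilde U$ with $\|U-\widetilde U\|_\infty\le CV^{-s/2+\eta}$.*

*(b) For $0<s\le8/3$, every $U\in\mathcal U_s$ has a network representation $\widetilde U$ with $\|U-\widetilde U\|_\infty\le CV^{-s/2+\eta}$.*

*The constant $C$ depends only on $\Omega$, $s$ and $\eta$.*

The atlas depends on neither $U$ nor $s$. In the stated ranges, a random connectivity with $\mathbb E\|U\|_{C^s}^2<\infty$ therefore has mean squared representation error $O(V^{-s+2\eta})$, whatever its covariance function.

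Two short lower bounds put the theorem in context. The first is a standard argument showing that the exponent is optimal among all methods of the same rank. The second shows that some upper limit on $s$ is needed.

**Proposition 1.** *(a) For every $s>0$ and $V$, some $U\in\mathcal U_s$ is at uniform distance at least $cV^{-s/2}$ from every function $\sum_{a\le V}f_a\otimes g_a$ with real factors, where $c=c(\Omega,s)>0$.*

*(b) On $\mathbb S^2\times\mathbb S^2$, the function $\langle\omega_1,\omega_2\rangle^2$ is at uniform distance at least $cV^{-4}$ from every such sum with nonnegative factors.*

### 3.2 Estimation from Streamline Endpoints

Let $X_1,\dots,X_q\in\Omega\times\Omega$ be independent endpoint pairs with symmetric density $F$. Define $\widehat F$ as the minimizer of

$$\|G\|_{L^2}^2-\frac2q\sum_{j=1}^qG(X_j)$$

over all network representations $G$ on the atlas of Theorem 1. This is a nonnegative least squares problem for $\boldsymbol A$, with no preliminary smoothing.

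**Theorem 2.** *Let $0<s\le8/3$, $\|F\|_{C^s}\le L$ and $V=\lceil q^{1/(s+2)}\rceil$. Then*

$$\mathbb E\|\widehat F-F\|_{L^2}^2\le C(\Omega,s,\eta,L)\,q^{-s/(s+2)+\eta}.$$

Here $s/(s+2)=2s/(2s+4)$ is the classical minimax exponent for $s$-smooth densities in four dimensions.

### 3.3 Polyhedral Approximation of the Semidefinite Cone

Ben-Tal and Nemirovski (2001) approximate the $2\times2$ positive semidefinite cone by linear programs of size $O(\log(1/\varepsilon))$. Fawzi (2021) proves lower bounds as the matrix order grows. For order three, a net on the sphere gives size $O(1/\varepsilon)$. Applying the $2\times2$ construction on a pencil of planes gives $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. Our construction lowers the exponent further.

**Theorem 3.** *Let $\mathcal K=\{X-I/3: X\in\mathbb R^{3\times3},\ X=X^\intercal\succeq0,\ \operatorname{tr}X=1\}$. For every $\eta>0$ and $0<\varepsilon<1$, there is a polytope $P$ with $(1-\varepsilon)\mathcal K\subset P\subset\mathcal K$ that is a linear image of a polytope with at most $C_\eta\varepsilon^{-3/8-\eta}$ facets.*

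### 3.4 Outline of the Construction

Where a function stays away from zero, piecewise polynomials give error $\varepsilon$ with $O(\varepsilon^{-2/s})$ nonnegative building blocks. The main difficulty is a function that vanishes quadratically along an unknown curve.

We cover the curve by tiles of size $\rho\times\rho^2$. On each tile the problem reappears, with amplitude reduced by $\rho^4$. There are about $\rho^{-4}$ possible tiles, too many to give each its own parcels. We sort them into about $\rho^{-3/2}$ groups, so that a curve running along one tile misses every other tile of its group. All tiles of a group then share their parcels. This creates unwanted copies of the local approximation, but only where the function is large enough to absorb them.

Each step gains a factor $\rho^4$ in accuracy and costs a factor $\rho^{-3/2}$ in parcels. The total cost is about $\varepsilon^{-3/8}$, which equals $\varepsilon^{-2/s}$ at $s=16/3$.

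## 4 Conclusion and Future Directions

At equal rank, a common soft atlas has the same worst-case approximation exponent as the best atlas-free expansion. This holds up to smoothness $16/3$ for profiles and $8/3$ for networks.

Two questions remain. First, we have not determined the largest smoothness for which this is true. For profiles on the sphere it lies between $16/3$ and $8$. The incidence theorem of Cohen et al. (2025) shows that the exponent $3/2$ in our coloring step is optimal, so an improvement would need another idea. Second, our constants are very large, and a parcel is typically concentrated on many separate patches. We make no claim about performance at current imaging resolutions. It would be useful to know what can be achieved with anatomically plausible parcels.

# Supplementary Material

## S1 Theory and Proofs

We take $m=1$ for profiles and $m=2$ for networks. Put $\sigma=16/(3m)$ and $n=\lfloor\sigma\rfloor$, and fix $\theta>2/\sigma$. Thus $\theta>3/8$ if $m=1$, and $\theta>3/4$ if $m=2$. Constants never depend on $\varepsilon$ or on the function being approximated.

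Let $D=[-1,1)^2$ and $D_*=[-3,3]^2$. When $1/r$ is an integer, the *$r$-grid* partitions $D$ into $r^{-2}$ squares $Q=A_Q(D)$, where $A_Q(z)=z_Q+rz$. We write $Q_*=A_Q(D_*)\subset D_*$.

Let $|f|_\sigma$ be the Hölder seminorm of exponent $\sigma-n$ of the $n$th derivative of $f$, measured in operator norm. For affine $A$ we have $|f\circ A|_\sigma\le\operatorname{Lip}(A)^\sigma|f|_\sigma$. The Taylor polynomial of degree $n$ at $z_0$ has error at most $|f|_\sigma|z-z_0|^\sigma$.

### S1.1 A Recursion for Exact Representations

Errors would accumulate if approximate representations were copied repeatedly. We therefore fix an approximant first and represent it exactly.

**Definition S1.** A *class* is a set of functions with $0\le f\le3$ and $|f|_\sigma\le1$ on $D^m$. For $0<\varepsilon\le1$, take the grid with $\lceil4\varepsilon^{-1/\sigma}\rceil$ squares per side. On each product of $m$ squares, let $f^\varepsilon$ be $\varepsilon$ plus the Taylor polynomial of $f$ of degree $n$ at the center. Then

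$$\tfrac34\varepsilon\le f^\varepsilon-f\le\tfrac54\varepsilon. \tag{S.1}$$

A set $\Xi$ of bounded nonnegative functions on $D$ *generates* all nonnegative combinations of products $\xi_1\otimes\dots\otimes\xi_m$ with $\xi_i\in\Xi$. For a class $\mathcal C$, let $N(\mathcal C,\varepsilon)$ be the least size of a set that generates $f^\varepsilon$ for all $f\in\mathcal C$. The class is *cheap* if $N(\mathcal C,\varepsilon)\le C\varepsilon^{-\theta}$ for $0<\varepsilon\le1$.

**Proposition S1.** *Partition $D$ into $k$ Borel pieces, and let $M\ge1$. There is a set of size at most $C(M)k$ that generates every $g$ with the following property: on each product of $m$ pieces, $g$ is a polynomial of degree at most $n$ and $0<\sup g\le M\inf g$.*

*Proof.* On a piece $P$, the polynomials of degree at most $n$ form a space of dimension at most 21. Choose an Auerbach basis $(b_i)$ for the supremum norm on $P$. Thus $|b_i|\le1$, and the coefficients of any element are bounded by its norm. When $m=2$, applying this in each variable bounds the coefficients of $g$ in the basis $b_i\otimes b'_j$ by the supremum of $g$ on $P\times P'$.

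Given $0<\zeta<1$, split $P$ into at most $C(\zeta)$ sets $E$ on which every $b_i$ varies by at most $\zeta$. Fix $z_E\in E$ and put $\beta_i=(b_i-b_i(z_E))/\zeta$. Let $\Xi$ consist of all the functions $1_E$ and $1_E(1\pm\beta_i)$, which are nonnegative.

On $E$, or on $E\times E'$, we have $g=g_0+\sum_t c_t\,t$, where $g_0$ is a value of $g$. Here $t$ ranges over the $\beta_i$, or over $\beta_i\otimes1$, $1\otimes\beta'_j$ and $\beta_i\otimes\beta'_j$. Moreover $\sum|c_t|\le C\zeta Mg_0\le g_0$ for small $\zeta$. Hence

$$g=\Big(g_0-\sum|c_t|\Big)+\sum|c_t|\,(1+\operatorname{sgn}(c_t)\,t)$$

has nonnegative coefficients. Each $1\pm t$ is generated on this set, because

$$2(1\pm\beta\otimes\beta')=(1+\beta)\otimes(1\pm\beta')+(1-\beta)\otimes(1\mp\beta').\qquad\square$$

**Definition S2.** A *tile* is a half-open parallelogram $R\subset D$ together with an invertible affine map $A_R$ such that $R\subset A_R(D)$. A *pattern* $\mathcal R$ is a finite set of tiles, with an assigned amplitude $\lambda_{\mathcal R}>0$ and class $\mathcal C_{\mathcal R}$. Its *weight* is $(4\lambda_{\mathcal R})^\theta$, and its copying operator is

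$$G_{\mathcal R}\xi=\sum_{R\in\mathcal R}1_R\cdot(\xi\circ A_R^{-1}).$$

A *term* is a function $\lambda(G_{\mathcal R_1}\otimes\dots\otimes G_{\mathcal R_m})g$, where the $m$ patterns have the same amplitude $\lambda$ and the same class, and $g$ is in that class. Its *cells* are the sets $R_1\times\dots\times R_m$ with $R_i\in\mathcal R_i$.

**Proposition S2.** *Fix a class $\mathcal C$, a finite list of patterns and $c_0>0$. Suppose that every $f\in\mathcal C$ is a sum of a bounded number of terms from this list and a remainder, with the following properties.*

1. *The remainder vanishes on a union $Z$ of cells of these terms, and is at least $c_0$ outside $Z$.*
2. *Each point of $Z$ lies in at most two cells of these terms, counted with multiplicity.*

*If the patterns of class $\mathcal C$ have total weight less than one, and every other class in the list is cheap, then $\mathcal C$ is cheap.*

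*Proof.* Let $\varepsilon$ be small. In each term, replace $g$ by $g^{\varepsilon/(4\lambda)}$, and subtract the resulting functions from $f^\varepsilon$. Call the difference $h$. By (S.1), the replacement adds between $0$ and $5\varepsilon/16$ for each cell containing a given point. Thus $\varepsilon/8\le h\le5\varepsilon/4$ on $Z$, and $c_0/2\le h\le5$ outside $Z$.

Draw the grid lines of $f^\varepsilon$, the lines bounding all tiles in the list, and the images under each $A_R$ of the grid lines at tolerance $\varepsilon/(4\lambda_{\mathcal R})$. These $O(\varepsilon^{-1/\sigma})$ lines do not depend on $f$. They partition $D$ into $O(\varepsilon^{-2/\sigma})$ faces, counting edges and vertices. Each product of $m$ faces lies inside or outside $Z$, and $h$ is a polynomial of degree at most $n$ on it. So Proposition S1 applies to $h$, with $M$ independent of $\varepsilon$.

The modified terms are generated by applying each $G_{\mathcal R}$ to a fixed generating set for its class and tolerance. Hence, for $\varepsilon$ below some $\varepsilon_0$,

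$$N(\mathcal C,\varepsilon)\le C\varepsilon^{-2/\sigma}+\sum_{\mathcal R}N\big(\mathcal C_{\mathcal R},\varepsilon/(4\lambda_{\mathcal R})\big).$$

For $\varepsilon\ge\varepsilon_0$, Proposition S1 bounds $N(\mathcal C,\varepsilon)$ by a constant. Let $w<1$ be the total weight of the patterns of class $\mathcal C$. Each has $4\lambda_{\mathcal R}<1$, so we may induct toward smaller $\varepsilon$ in geometric steps. A bound $B\varepsilon^{-\theta}$ at the larger tolerances gives $(C'+wB)\varepsilon^{-\theta}$ at the next one. This is at most $B\varepsilon^{-\theta}$ if $B$ is large. $\square$

### S1.2 Sharing Parcels Among Squares

Let $\mathcal F$ be the class of functions on $D_*^m$ with $0\le f\le1$ and $|f|_\sigma\le\kappa$. The small constant $\kappa\le1$ will be fixed later. By interpolation, the derivatives of these functions up to order $n$ have norm at most an absolute constant $C_0\ge1$.

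***Small functions.*** Since $\sigma\theta>2$, we can fix $r_0$ with $r_0^{-2}(4r_0^\sigma)^\theta\le1/4$. Put $\mu=r_0^\sigma$, and make each square of the $r_0$-grid a pattern of amplitude $\mu$. If $\sup f\le\mu$, then $f$ is exactly the sum of the terms given by

$$g=\mu^{-1}f\circ(A_{Q_1}\times\dots\times A_{Q_m})\in\mathcal F.$$

These patterns have total weight at most $1/4$. It remains to decompose functions with $\sup f>\mu$.

***Sublevel sets.*** Let $p$ be a polynomial of degree at most $n$, and let $E\subset D_*$ be measurable. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_{D_*}|p|\le(8|D_*|/|E|)^n\sup_E|p|.$$

Suppose that $g\ge0$ on $D_*$, $|g|_\sigma\le\kappa$ and $\sup g\ge\nu\ge2\tau$. If $\kappa$ is small in terms of $\tau$, the Taylor polynomial $p$ of $g$ at $0$ is within $\tau$ of $g$. Therefore, inside $D_*$,

$$\{g\le\tau\}\subset\{|p|\le2\tau\},\qquad \operatorname{area}\{|p|\le2\tau\}\le C(\tau/\nu)^{1/n}. \tag{S.2}$$

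***Grouping.*** Let $r$ be small, $r^4\le\lambda\le1$ and $T=\lceil\log^2r\rceil$. Take $m$ grids with scales in $[r,\lambda^{1/\sigma}]$. A *box* is a product $Q_1\times\dots\times Q_m$ of their squares. It is *flat* for $f$ if $f\le\lambda$ on $Q_{1*}\times\dots\times Q_{m*}$. It is *low* for $f$ if it meets $\{f\le(T+2)\lambda\}$.

**Proposition S3.** *Let $\mathcal F'\subset\mathcal F$. Suppose that the grids can each be randomly partitioned into at most $q$ groups so that the following holds. For every $f\in\mathcal F'$ and every low box of $f$, with probability at least $1/2$ the product of groups containing that box contains no other low box of $f$.*

*If $r$ is small and $\kappa$ is small in terms of $r$, there is a list of at most $mTq$ patterns of amplitude $\lambda$ with this property. From each $f\in\mathcal F'$ one can subtract one term per flat box so that:*

1. *each flat box is covered exactly once, and the remainder vanishes on it;*
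2. *every other box is either not covered, or has remainder at least $\lambda$.*

*The term of a flat box uses the function $\lambda^{-1}f\circ(A_{Q_1}\times\dots\times A_{Q_m})$, which lies in $\mathcal F$.*

*Proof.* For small $\kappa$, each $f$ is within $\lambda/4$ of a bounded polynomial in a space of dimension at most 21. Hence $\mathcal F'$ contains a uniform $\lambda$-net of size at most $(C/\lambda)^{21}$.

Make $T$ independent trials of the random partitions. A given low box of a given net element is isolated in no trial with probability at most $2^{-T}$. There are only $r^{-O(1)}$ such pairs. We can therefore fix the trials so that every such box is isolated at least once. The groups of these trials are the patterns.

Given $f$, choose a net element within $\lambda$ of it, and let $\mathcal L$ be the set of low boxes of that element. Every flat box of $f$ is in $\mathcal L$. For each flat box, subtract its term, using a product of groups that isolates it within $\mathcal L$. The function in this term belongs to $\mathcal F$ by flatness and the bound on the scales.

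A box in $\mathcal L$ is now covered once if it is flat, and is otherwise not covered. Within one trial, different flat boxes use disjoint products of groups. Thus a box outside $\mathcal L$ is covered at most $T$ times, each time by a function bounded by $\lambda$. On such a box, $f\ge(T+1)\lambda$. $\square$

### S1.3 The Network Case

**Proposition S4.** *If $m=2$ and $\kappa$ is small enough, then $\mathcal F$ is cheap.*

*Proof.* Write points as $(x,y)$ with $x,y\in D_*$. For $z\in D^2$ and small $w$, nonnegativity gives

$$f(z+w)\le f(z+w)+f(z-w)\le2f(z)+C_0|w|^2. \tag{S.3}$$

Put $C_1=70C_0$. We treat the functions with $\sup f>\mu$ in three cases.

*Case 1: $|f(x,y)-f(x,y')|\le r^2$ for all $x,y,y'$.* Here $r$ is small and $1/r$ is a fourth power. Use the scales $r$ and $r^{3/4}$, and $\lambda=C_1r^2$.

If $Q\times Q'$ is low, then (S.3) gives $f(\cdot,0)\le CTr^2$ on $Q$. Also $\sup f(\cdot,0)\ge\mu/2$. By (S.2), at most $C_\mu T^{1/2}/r$ squares $Q$ occur in low boxes.

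Assign the squares of the first grid independently and uniformly to $r^{-3/2}$ groups. Make each of the $r^{-3/2}$ squares of the second grid its own group. Isolation fails with probability at most $C_\mu T^{1/2}r^{1/2}\le1/2$, so Proposition S3 applies. Since $2\theta>3/2$, we can fix $r$ so that the total weight satisfies

$$2Tr^{-3/2}(4C_1r^2)^\theta\le1/8.$$

By (S.3) and the assumption of this case, a box that meets $\{f\le r^2\}$ is flat. So the remainder is at least $r^2$ outside the flat boxes.

*Case 2: the same condition with $x$ and $y$ exchanged.* This adds weight at most $1/8$.

*Case 3: neither condition holds.* We claim that there is $\nu>0$ such that, for all small $\kappa$,

$$\sup_{y\in D_*}f(x_0,y)\ge\nu\qquad\text{for every }x_0\in D.$$

Otherwise, a sequence of counterexamples with $\nu,\kappa\to0$ has a subsequence converging uniformly to a nonnegative polynomial of degree at most two. This polynomial vanishes on $\{x_0\}\times D_*$ for some $x_0\in\overline D$. Its gradient vanishes at the interior points of that set, so it is a quadratic form in $x-x_0$ alone. This contradicts the failure of Case 1. The same claim holds with $x$ and $y$ exchanged.

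Now use a new small scale $\rho$ in both grids, with $\lambda=C_1\rho^2$ and $T=\lceil\log^2\rho\rceil$. By (S.3), $f\le CT\rho^2$ throughout every low box. Apply (S.2) to the slice through the center of a square. It shows that each square of either grid occurs in at most $b=C_\nu T^{1/2}/\rho$ low boxes. In particular, there are at most $b\rho^{-2}$ low boxes.

Assign all squares of both grids independently and uniformly to $q=\lceil T\rho^{-3/2}\rceil$ groups per grid. Isolation fails with probability at most

$$2b/q+b\rho^{-2}/q^2\le1/2.$$

Proposition S3 applies, with weight at most $2Tq(4C_1\rho^2)^\theta\le1/8$ for small $\rho$. By (S.3), the remainder is at least $\rho^2$ outside the flat boxes.

Finally, choose $\kappa$ small enough for all these steps. Including the small functions, the total weight is at most $5/8$, and Proposition S2 applies. $\square$

### S1.4 Functions That Vanish Along a Curve

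In this subsection and the next, $m=1$ and $x,y$ are real coordinates. For triples $p=(x,y,\ell)$ and $p'=(x',y',\ell')$, put

$$\Delta(p,p')=y'-y-\ell(x'-x).$$

This is the height of $(x',y')$ above the line of slope $\ell$ through $(x,y)$.

**Proposition S5.** *Let $\eta>0$, and let $1/\rho$ be a sufficiently large integer. Then $\Gamma=\rho\mathbb Z^3\cap[-1,1]^3$ can be colored with at most $\rho^{-3/2-\eta}$ colors so that $|\Delta(p,p')|\ge10\rho$ whenever $p\ne p'$ have the same color.*

*Proof.* We first recall the configuration of Pohoata (2026). Fix a totally real number field in $\mathbb R$ of degree $d>\max(1,1/\eta)$, for example a real cyclotomic field. Define $M$ by $(6M^2)^{-d}=100\rho$.

Let $a$ range over the algebraic integers of the field whose conjugates are all at most $M$ in absolute value. Let $b$ range over those of trace zero whose conjugates are at most $M^2$ in absolute value. These lie in lattices of ranks $d$ and $d-1$. The number of pairs $(a,b)$ is therefore at least $cM^{3d-2}\ge c'\rho^{-3/2+1/d}$. To each pair associate

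$$p=\big(a/M,\ (a^2+b)/M^2,\ 2a/M\big)\in[-2,2]^3.$$

For two different pairs,

$$M^2\Delta(p,p')=(a'-a)^2+b'-b.$$

This algebraic integer is nonzero: its trace is positive if $a\ne a'$, and it equals $b'-b$ otherwise. Its conjugates are at most $6M^2$ in absolute value, and their product is a nonzero integer. Hence $|\Delta(p,p')|\ge(6M^2)^{-d}=100\rho$.

We now cover $\Gamma$ by copies of this configuration. The maps

$$(x,y,\ell)\mapsto(x+\alpha,\ y+\beta+\gamma x,\ \ell+\gamma)$$

preserve $\Delta$. Choose $(\alpha,\beta,\gamma)$ uniformly in $[-20,20]^3$. The image of each point of the configuration then has density $40^{-3}$ on $[-2,2]^3$. Say that $e\in\Gamma$ is *hit* if some image lies in $e+[-\rho/2,\rho/2)^3$.

Rounding two images to the triples they hit changes $\Delta$ by at most $5\rho$. Thus two images never hit the same triple, and distinct triples hit by one map have $|\Delta|\ge95\rho$. It follows that each triple is hit with probability at least $c\rho^{3/2+1/d}$.

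Take $\lfloor\rho^{-3/2-\eta}\rfloor$ independent maps. The probability that some triple is never hit is at most $|\Gamma|\exp(-c\rho^{1/d-\eta})$, which is less than one. Color each triple by the first map that hits it. $\square$

For $0<c\le1$, let $\mathcal G(c,\rho)$ be the class of functions $f$ on $\overline D$ with $|f|_\sigma\le1$ and

$$c\,(y-\phi(x))^2\le f(x,y)\le(y-\phi(x))^2 \tag{S.4}$$

for some $\phi\in C^2[-1,1]$ with $|\phi|\le1/2$, $|\phi'|\le1$ and $|\phi''|\le\rho$.

**Proposition S6.** *For every $c$, the class $\mathcal G(c,\rho)$ is cheap when $1/\rho$ is a sufficiently large integer.*

*Proof.* Use the coloring of Proposition S5 with $0<\eta<4\theta-3/2$. Fix an integer $\Lambda\ge13$ with $c(\Lambda-6)^2\ge49$.

*The patterns.* Cut $D$ into $1/\rho$ vertical columns of width $2\rho$. Their centers $x_0$ lie in $\rho\mathbb Z$. For each center, each $\ell\in\rho\mathbb Z\cap[-1,1]$ and each $y_0\in\rho^2\mathbb Z\cap[-3/4,3/4]$, form the tile $A(D)$, where

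$$A(u,v)=(x_0+\rho u,\ y_0+\ell\rho u+4\rho^2v).$$

Its *address* is $(x_0,\bar y_0,\ell)\in\Gamma$, where $\bar y_0=\rho\lfloor y_0/\rho\rfloor$. Its points satisfy

$$|x-x_0|\le\rho,\qquad |y-\bar y_0|\le3\rho. \tag{S.5}$$

Put two tiles in the same pattern when their addresses have the same color and their values of $y_0/\rho^2$ agree modulo $\Lambda$. Every pattern has amplitude $\lambda=16\rho^4$ and class $\mathcal G(c,\rho)$. The total weight is at most $\Lambda\rho^{-3/2-\eta}(64\rho^4)^\theta$, which is less than one for small $\rho$.

The tiles of a pattern are disjoint. Indeed, in one column, different addresses have heights at least $10\rho$ apart. Tiles with the same address are vertical translates by multiples of $\Lambda\rho^2>8\rho^2$.

*The terms.* Fix $f$ and its curve $\phi$. In each column, choose $y_0$ and $\ell$ nearest to $\phi(x_0)$ and $\phi'(x_0)$, and call this tile *active*. Put $g=\lambda^{-1}f\circ A$ and

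$$\psi(u)=\frac{\phi(x_0+\rho u)-y_0-\ell\rho u}{4\rho^2}.$$

Taylor's formula gives $|\psi|\le1/2$, $|\psi'|\le1$ and $|\psi''|\le\rho/4$. The function $g$ satisfies (S.4) with $\psi$ in place of $\phi$. Also $|g|_\sigma\le(3\rho)^\sigma/\lambda\le1$, because $\sigma>4$. Thus $g\in\mathcal G(c,\rho)$.

For each column, subtract the term $\lambda G_{\mathcal R}g$, where $\mathcal R$ is the pattern of its active tile. There are $1/\rho$ terms, each bounded by $3\lambda=48\rho^4$.

*The remainder.* Where $|y-\phi(x)|\ge\rho$, the remainder is at least $c\rho^2-48\rho^3\ge c\rho^2/2$.

To treat the other points, let $(x_0,\bar y_0,\ell)$ be the address of an active tile. For all $x\in[-1,1]$,

$$|\phi(x)-\bar y_0-\ell(x-x_0)|\le2\rho+\rho+2\rho=5\rho.$$

Consider a tile of the same pattern with a different address. By the coloring property and (S.5), its points satisfy

$$|y-\phi(x)|\ge10\rho-3\rho-\rho-5\rho=\rho.$$

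A point with $|y-\phi(x)|<\rho$ can therefore be covered only by the term of its own column, and only through a tile with the active address. There are three possibilities.

- The point lies in the active tile. It is covered once, and the remainder is zero.
- The point lies in a translate of the active tile. Then $|y-\phi(x)|\ge(\Lambda-6)\rho^2$, and the remainder is at least $49\rho^4-48\rho^4$.
- The point is not covered. Then $|y-\phi(x)|\ge2\rho^2$, and the remainder is at least $4c\rho^4$.

Every point of an active tile has $|y-\phi(x)|\le6\rho^2<\rho$. Proposition S2 thus applies, with $Z$ the union of the active tiles. $\square$

### S1.5 The Profile Case

**Proposition S7.** *If $m=1$ and $\kappa$ is small enough, then $\mathcal F$ is cheap.*

*Proof.* Let $\mathcal F_k$ consist of the members of $\mathcal F$ that depend on at most $k$ of the two coordinates. The class $\mathcal F_0$ of constants is cheap. For $k=1,2$, we show that $\mathcal F_k$ is cheap if $\mathcal F_{k-1}$ is. The rescalings in Section S1.2 preserve $\mathcal F_k$, so we assign that class to their patterns. Let $f\in\mathcal F_k$ with $\sup f>\mu$.

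*Step 1: flat squares.* Sum Taylor's formula over the four points $z+(\pm w_1,\pm w_2)$. The terms that are odd in either coordinate cancel. Nonnegativity then gives

$$f(z+w)\le4f(z)+2f_{xx}(z)w_1^2+2f_{yy}(z)w_2^2+C_0|w|^4.$$

Use the $r$-grid with $\lambda=C_2r^4$, for a large absolute constant $C_2$. By this inequality, every point $z$ of a square that is not flat satisfies

$$f(z)>r^4,\quad\text{or}\quad f_{xx}(z)>r^2,\quad\text{or}\quad f_{yy}(z)>r^2. \tag{S.6}$$

Apply (S.2) with $\tau=(T+2)\lambda$. A low square either lies in $\{|p|\le2\tau\}$ or meets the zero set of $p^2-4\tau^2$. This polynomial is nonzero for small $r$, since $\sup|p|\ge\mu/2$. Within $D_*$, the $3r$-neighborhood of the zero set of a nonzero polynomial of bounded degree has area $O(r)$ (Wongkew, 1993). The number of low squares is therefore at most

$$C_\mu r^{-2}\tau^{1/5}+Cr^{-1}\le r^{-5/4}$$

for small $r$.

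Assign the squares independently and uniformly to $q=\lceil r^{-3/2}\rceil$ groups. Isolation fails with probability at most $r^{1/4}$, so Proposition S3 applies. Since $4\theta>3/2$, we can fix $r$ so that its patterns have weight $Tq(4C_2r^4)^\theta\le1/4$. We then fix $\kappa$.

*Step 2: the remaining squares.* Only the squares that are neither flat nor covered remain. Put $c=r^2/(2C_0)$, and fix $\rho$ so that $\mathcal G(c,\rho)$ is cheap. Put $B=15C_0/r^2$.

Subdivide the remaining squares by a $t$-grid, where $t\le r^2$ is small in terms of all previous constants. On a small square where $f>t^2$ throughout, we subtract nothing.

Let $P$ be any other small square, with center $(x_0,y_0)$, and take $z\in P$ with $f(z)\le t^2$. By (S.6), after possibly exchanging the coordinates, $f_{yy}(z)>r^2$. For small $t$, we then have $r^2/2\le f_{yy}\le C_0$ on the rectangle

$$|x-x_0|\le3t,\qquad|y-y_0|\le2Bt.$$

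Nonnegativity at $z-\nabla f(z)/C_0$ gives $|\nabla f(z)|^2\le2C_0f(z)$. Hence $|f_y(x,y_0)|\le7C_0t$ for $|x-x_0|\le3t$. For each such $x$, the function $f_y(x,\cdot)$ has a unique zero $\phi(x)$ in the rectangle, and $|\phi(x)-y_0|<Bt$.

By the implicit function theorem, $\phi'=-f_{xy}/f_{yy}$ along the curve. Thus $|\phi'|\le B$, and the $C^{\sigma-1}$ norm of $\phi$ is bounded in terms of $r$. Put $\gamma(x)=f(x,\phi(x))\in[0,1]$. Since $\gamma'(x)=f_x(x,\phi(x))$, the $C^\sigma$ norm of $\gamma$ is also bounded in terms of $r$. Taylor's formula in $y$ gives

$$\tfrac14r^2(y-\phi(x))^2\le f(x,y)-\gamma(x)\le\tfrac12C_0(y-\phi(x))^2.$$

Make $P$ a tile with the map $A(u,v)=(x_0+tu,\ y_0+2Btv)$, and put $\lambda'=2C_0B^2t^2$. Define

$$g_1=\frac{(f-\gamma)\circ A}{\lambda'},\qquad g_2(u,v)=\gamma(x_0+tu),\qquad\psi(u)=\frac{\phi(x_0+tu)-y_0}{2Bt}.$$

Then $g_1$ satisfies (S.4) with the curve $\psi$, and $|\psi|,|\psi'|\le1/2$. Moreover,

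$$|\psi''|\le C(r)\,t,\qquad|g_1|_\sigma\le C(r)\,t^{\sigma-2},\qquad|g_2|_\sigma\le C(r)\,t^\sigma.$$

For small $t$, it follows that $g_1\in\mathcal G(c,\rho)$ and $g_2\in\mathcal F_{k-1}$. On $P$, the function $f$ is exactly the sum of the two corresponding terms, with amplitudes $\lambda'$ and $1$. Each uses the pattern whose only tile is $P$.

Add these patterns to the list, for every square of the $t$-grid and both orders of the coordinates. Their classes are cheap. The patterns of class $\mathcal F_k$ have total weight at most $1/2$, so Proposition S2 completes the induction. $\square$

### S1.6 Proof of Theorem 1

Choose finitely many charts $\Phi_j$, each defined on a neighborhood of $D_*$, and a Borel partition of $\Omega$ into sets $\Omega_j\subset\Phi_j(D)$. Let $U\in\mathcal U_s$ with $s\le\sigma$. For $m=2$, consider the functions $f=U\circ(\Phi_j\times\Phi_k)$. For $m=1$, consider $f=U(\Phi_j(\cdot),\omega_2)$.

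Convolve $f$, at a small bandwidth $h$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1$ to $5$. The standard estimates for the result $f_h$ are

$$\|f_h-f\|_\infty\le Ch^s,\qquad|f_h|_\sigma\le Ch^{s-\sigma}.$$

Hence $g=h^{\sigma-s}(f_h+Ch^s)/C'$ belongs to $\mathcal F$ for a large constant $C'$. Take $\varepsilon=h^\sigma$. By (S.1), the function $C'h^{s-\sigma}g^\varepsilon$ is within $O(h^s)$ of $f$. By Propositions S4 and S7, it is generated by a set $\Xi$ of size $O(h^{-\sigma\theta})$, which depends on neither $f$ nor $s$.

Transfer each $\xi\in\Xi$ to each chart as $1_{\Omega_j}\cdot(\xi\circ\Phi_j^{-1})$. For $m=2$, nonnegative combinations of products of these functions approximate $U$ to within $O(h^s)$. Since $U$ is symmetric, symmetrizing the coefficient matrix does not increase the error.

For $m=1$, we obtain nonnegative coefficients for each $\omega_2$. By uniform continuity of $U$, we may take them constant on the pieces of a fine Borel partition. This gives bounded Borel profiles with error $O(h^s)$.

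Choose $\theta$ in both cases so that $\sigma\theta=2+\eta/2$, and pool the two sets of functions. For large $V$, taking $h$ to be a suitable multiple of $V^{-1/(2+\eta/2)}$ leaves fewer than $V$ functions. Since $s\le16/3$, the error is $O(V^{-s/2+\eta})$. Bounded $V$ is covered by enlarging the constant.

Divide all the functions by a common constant so that their sum is at most one. Split one minus that sum equally among the unused parcels, and give those parcels zero coefficients. This is a soft atlas with $V$ parcels.

Finally, apply the heat semigroup of $\Omega$, for time $e^{-V}$, to the parcels and profiles. This makes them smooth and preserves nonnegativity and the partition of unity. Acting in both variables, the semigroup contracts the supremum norm and changes $U$ by $O(e^{-V\min(s,1)/2})$. The error bounds are therefore preserved. $\square$

### S1.7 Proof of Theorem 2

Let $(e_k)$ be an orthonormal basis of the span $W$ of the functions $\pi_a\otimes\pi_b$, and put

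$$Y=\sum_k\Big(\frac1q\sum_je_k(X_j)\Big)e_k.$$

The network representations form a closed convex cone in $W$. Write $\Pi$ for the $L^2$ projection onto this cone, and $P_W$ for the projection onto $W$. Then $\widehat F=\Pi Y$ and $\Pi F=\Pi P_WF$. Since $\Pi$ is a contraction,

$$\|\widehat F-F\|_{L^2}\le\|Y-P_WF\|_{L^2}+\|\Pi F-F\|_{L^2}.$$

The first term has mean square at most $q^{-1}\sum_k\mathbb E\,e_k(X_1)^2\le\|F\|_\infty V^2/q$. The second is $O(V^{-s/2+\eta})$ by Theorem 1(b). Substituting the value of $V$ gives the bound. $\square$

### S1.8 Proof of Theorem 3

By the generalized Yannakakis theorem (Fawzi, 2021, Theorem 4 and equation (3)), the least possible number of facets is the nonnegative rank of

$$S(x,y)=3(1-\varepsilon)\langle x,y\rangle^2+\varepsilon,\qquad x,y\in\mathbb S^2.$$

Use the chart $x=(2u,2v,1)/w$, where $w^2=4u^2+4v^2+1$. Six rotated copies of its image of $D$ cover the sphere.

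For each $y$, the function $w^2S(x,y)$ is a quadratic polynomial in $(u,v)$, with values in $[\varepsilon,300]$ on $D_*$. So $f=(w^2S-\varepsilon)/300$ belongs to $\mathcal F$, with $m=1$. Since $f$ equals its Taylor polynomials, $w^2S=300f^{\varepsilon/300}$ exactly.

By Proposition S7, $O(\varepsilon^{-\theta})$ nonnegative functions generate all of these polynomials. Dividing them by $w^2$ and restricting to disjoint parts of the six charts gives a nonnegative factorization of $S$. Take $\theta=3/8+\eta$. $\square$

### S1.9 Proof of Proposition 1

(a) Let $k$ be a power of two with $2(V+1)\le k<4(V+1)$, and let $H$ be a symmetric Hadamard matrix of order $k$. Take $k$ smooth nonnegative bumps $\psi_i$ of radius $h\asymp k^{-1/2}$, with disjoint supports and value one at their centers. For a small constant $c$,

$$U=ch^s\sum_{i,j}(1+H_{ij})\,\psi_i\otimes\psi_j\in\mathcal U_s.$$

Evaluated at the centers, a rank $V$ approximation with error $\varepsilon$ gives a matrix of rank at most $V+1$ that is within $\varepsilon/(ch^s)$ of $H$ entrywise. All singular values of $H$ equal $\sqrt k$. The squared Frobenius distance is therefore at least $k(k-V-1)\ge k^2/2$, and so $\varepsilon\ge ch^s/\sqrt2$.

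(b) Suppose that $G=\sum_{a\le V}f_a\otimes g_a$ has nonnegative factors and error at most $\varepsilon$, where $0<\varepsilon\le1/20$. Put $t=\sqrt{5\varepsilon}$, and let $\mu_t$ be the uniform distribution on pairs with inner product $t$.

On $[0,1/2]$, the Legendre polynomials satisfy the classical bounds $|P_j|\le Cj^{-1/2}$ and $|P_j'|\le Cj^{1/2}$ for $j\ge1$. By the Funk–Hecke formula, for complex functions $f,g$ bounded by one,

$$\Big|\int f\otimes g\,d(\mu_t-\mu_0)\Big|\le\sup_j|P_j(t)-P_j(0)|\le C\sqrt t.$$

On the supports of both measures, $w=f_a\otimes g_a/(6\varepsilon)$ takes values in $[0,1]$. There we have

$$w=\int_{\mathbb R}\frac{w^{i\zeta}}{\pi(1+\zeta^2)}\,d\zeta,\qquad\text{with }0^{i\zeta}=0.$$

Each $w^{i\zeta}$ is a tensor product of two functions bounded by one. Summing over $a$ gives

$$3\varepsilon\le\int G\,d(\mu_t-\mu_0)\le6\varepsilon\,CV\sqrt t,$$

and hence $\varepsilon\ge cV^{-4}$. $\square$
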